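# Local Plasticity Learns Near-Optimal Readouts of Correlated Log-Linear Population Codes When the Stimulus Outlasts the Noise

Claude

*Autonomous unpublished manuscript*

Noise correlations change the weights with which a population code should be read out. Habenschuss, Puhr, and Maass (2013) explained how a winner-take-all circuit can learn these weights for independent noise, and asked whether local rules can also learn to exploit correlations without supervision. We show that they can if the stimulus persists longer than the noise. We describe a winner-take-all circuit with two local plasticity rules and a fixed $R$-dimensional reference input, and we bound its time-averaged information loss for bounded, stationary, mixing inputs and all initial weights. For log-linear codes, with correlations of any strength and order, the loss can be made arbitrarily small in two settings. The first has $R+1$ stimuli with affinely independent mean responses and an invertible transition matrix. The second has a diffusing angle with von Mises likelihoods, and $R=2$. For a fixed code, loss $\varepsilon$ takes $O(\varepsilon^{-R/2}\log(1/\varepsilon))$ neurons and time polynomial in $1/\varepsilon$. The exponent $R/2$ cannot be improved in general for readouts that emit one spike per response. Temporal information is also necessary. There are codes on $M$ neurons that the circuit learns with $O(\log M)$ readout neurons, whereas any rule driven by the distribution of single responses needs exponentially many.

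## 1 Introduction

Sensory neurons share much of their variability. A downstream circuit that knows the structure of this shared noise can cancel part of it, and a circuit that ignores it can lose information (Averbeck, Latham, & Pouget, 2006; Graf, Kohn, Jazayeri, & Movshon, 2011). An experimenter finds the right weights by fitting a decoder to trials with known stimuli. A cortical circuit usually has no such labels.

The standard model of a code that can be read by weighted sums is the log-linear family (Ma, Beck, Latham, & Pouget, 2006). The response $x\in\mathbb R^M$ to a stimulus $\theta$ has the distribution

$$p(x|\theta)=h(x)\exp\big(\beta(\theta)\cdot x-A(\theta)\big).\tag{1.1}$$

The factor $h$ is arbitrary and can contain interactions of every order. It cancels in Bayes' rule, so the optimal readout weights are $\beta(\theta)$. For independent Poisson neurons, $\beta_j$ is the logarithm of the tuning function of neuron $j$ (Jazayeri & Movshon, 2006). For general $h$, the tuning functions no longer determine $\beta$.

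Habenschuss, Puhr, and Maass (2013) showed that spike-timing-dependent plasticity (STDP) in a winner-take-all (WTA) circuit climbs the likelihood of a mixture of independent Poisson populations. In their simulations it recovers the optimal weights. They left open whether a spiking network with local rules can learn the correlation structure of its input without supervision.

There are two obstacles. First, the distribution of responses does not reveal which fluctuations are signal and which are noise. Second, fitting a generative model would require representing $h$, which can have exponentially many parameters, and would guarantee only a local optimum.

We overcome both by letting each readout spike predict a later input. The prediction error gates plasticity at the synapses that were active earlier. Only the stimulus survives the delay, so the error stands in for a label, and $h$ is never estimated. The resulting dynamics has a Lyapunov function that decreases on average whenever the spikes lose appreciably more information than a supervised benchmark decoder. For bounded, stationary, mixing inputs, this gives a finite-time guarantee for the stochastic online rule from all initial weights. The guarantee concerns the time-averaged loss, and the size of the circuit is exponential in the dimension $R$ of the predicted signal.

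We first define the circuit and state the convergence theorem. We then apply it to discrete stimuli and to a diffusing angle, and prove three limits on what simpler or smaller circuits can do. All proofs are in the appendix.

## 2 Results

**2.1 Population Codes and Information Loss.** Time is divided into windows $t\in\mathbb Z$, and $(\theta_t,x_t)$ is a stationary process. The entries of $x_t$ are spike counts or filtered spike trains, possibly with a fixed baseline subtracted. A nonplastic pathway computes from $x_t$ a *reference signal* $y_t\in\mathbb R^R$. This can be a random projection that carries very little information about the stimulus.

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. We fix a delay $\tau\ge1$ and assume the following.

* **(C1) Responses are bounded.** We have $|x_t|\le X$, $|y_t|\le Y$, and $\mathbb E(a\cdot x_t)^2\le\Lambda|a|^2$ for all $a$. Here $X,Y\ge1$ and $1\le\Lambda\le X^2$.
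* **(C2) The noise does not outlast the delay.** We have $\mathbb E[y_{t+\tau}|\theta_t,x_t]=g(\theta_t)$ for some function $g$. The gain of $y$ is set so that the range of $g$ has diameter at most 1.
* **(C3) The input mixes.** Given $(\theta_s,x_s)_{s<t}$, the law of $(\theta_s,x_s)_{s\ge t+n}$ is within total variation distance $2e^{-n/\tau_{\rm mix}}$ of its unconditional law, for all $n\ge1$.

Conditions C2 and C3 hold in the *hidden Markov case*, where $\theta_t$ is a uniformly ergodic Markov chain and each $x_t$ is drawn independently from $p(\cdot|\theta_t)$. They place no restriction on the dependence between neurons within a window.

A readout maps $x$ to the index $k\in\{1,\dots,N\}$ of a neuron that fires. Its *information loss* is

$$L=I(\theta;x\,|\,k)=\mathbb E\,\mathrm{KL}\big(p(\theta|x)\,\|\,p(\theta|k)\big).\tag{2.1}$$

This equals $I(\theta;x)-I(\theta;k)$. A small loss makes the spike useful for all tasks at once. By Pinsker's inequality, for any cost with values in $[0,1]$, the best decision based on $k$ is within $\sqrt{L/2}$ of the Bayes risk based on $x$.

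We compare the circuit with the following decoders. For a probability measure $\nu$ on stimuli and $v\in\mathbb R^R$, let

$$q_v(d\theta)=e^{g(\theta)\cdot v-\Phi(v)}\,\nu(d\theta),\qquad \Phi(v)=\log\int e^{g\cdot v}\,d\nu .\tag{2.2}$$

A *benchmark* is a pair $(W^*,\nu)$ with $W^*\in\mathbb R^{R\times M}$. It reports $q_{W^*x}$ as its posterior, and its error is

$$\Delta=\mathbb E\,\mathrm{KL}\big(p(\theta|x)\,\|\,q_{W^*x}\big).\tag{2.3}$$

The benchmark may be chosen with full knowledge of the code. If the code has the form 1.1 and $\beta$ is an affine function of $g$, some benchmark has $\Delta=0$.

**2.2 A WTA Circuit with Predictive Plasticity.** Readout neuron $k$ has plastic feedforward weights $w_k\in\mathbb R^M$, plastic lateral weights $J_{kl}$, and fixed weights $c_k\in\mathbb R^R$ from the reference signal. Fast common inhibition lets one neuron $k_t$ fire in each window, with

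$$p(k_t=k\,|\,x_t)\propto\exp\Big(w_k\cdot x_t-\frac\kappa2|c_k|^2\Big).\tag{2.4}$$

This is the stochastic WTA circuit of Habenschuss et al. (2013) with fixed thresholds added. Let $z_l(t)=1$ if $k_t=l$, and $z_l(t)=0$ otherwise.

In a separate dendritic compartment, the reference input is opposed by delayed lateral input:

$$e_k(t)=c_k\cdot y_t-\sum_l J_{kl}\,z_l(t-\tau).\tag{2.5}$$

This potential controls plasticity and does not affect firing. At the end of every window $t\ge0$,

$$\begin{aligned}w_{kj}&\leftarrow w_{kj}+\eta\,\big(\kappa\,e_k(t)\,x_{t-\tau,j}-\gamma\,w_{kj}\big),\\ J_{kl}&\leftarrow J_{kl}+\eta\,e_k(t)\,z_l(t-\tau).\end{aligned}\tag{2.6}$$

Each synapse uses only its own weight, its earlier presynaptic activity, and the present postsynaptic potential. The initial weights and the spikes before time 0 are fixed arbitrarily.

The constants are set from an accuracy $\varepsilon\in(0,1]$ and a slack $\rho\in(0,1/2]$:

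$$\delta=\sqrt{\rho\varepsilon},\qquad\gamma=\varepsilon\Lambda,\qquad V=\frac{2X^2Y}{\gamma},\qquad\kappa=\frac{2\log N}{\delta^2}.$$

The vectors $c_k$ are chosen with $|c_k|\le2V$ and

$$\min_k|v-c_k|\le\delta\max(1,|v|)\quad\text{whenever }|v|\le V.\tag{2.7}$$

Section A.1 achieves this with

$$N\le(5/\delta)^R\log_2(4V).\tag{2.8}$$

Apart from the scalar bounds in C1 and C2, the construction uses no knowledge of the code.

**2.3 Learning Theory: A Guarantee from All Initial Weights.** Let $L(w)$ be the loss 2.1 of the readout 2.4 with its weights frozen at $w$. Let $w(t)$ be the weights in window $t$, and set

$$\bar L_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\,L(w(t)).$$

An *equilibrium* is a setting of $w$ and $J$ at which the updates 2.6 have mean zero when the weights are held fixed.

**Theorem 1.** *Assume C1 to C3, and let $(W^*,\nu)$ be any benchmark.*

*(a) Every equilibrium satisfies $(1-\rho)L(w)\le\Delta+\varepsilon(1+\Lambda|W^*|^2)$.*

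*(b) Let $P\ge2$ be an upper bound on $N$, $X$, $Y$, $\tau$, $\tau_{\rm mix}$, $1/\varepsilon$, $1/\rho$, $|W^*|$, and all $|w_k(0)|$ and $|J_{kl}(0)|$. There is an absolute constant $C$ such that, for $0<\eta\le P^{-C}$ and all $T\ge P^C/\eta$,*

$$(1-\rho)\,\bar L_T\le\Delta+\varepsilon\big(2+\Lambda|W^*|^2\big).\tag{2.9}$$

Part (b) concerns the actual stochastic process, with dependent inputs and a single constant learning rate. The number $M$ of sensory neurons enters only through the norm bounds. The code need not be log-linear.

The mechanism is easiest to see at an equilibrium without weight decay. The lateral weights then subtract the mean reference signal that follows each spike, and the feedforward rule makes the remainder uncorrelated with the earlier response. By C2, this says that $\mathbb E\,\mathrm{Cov}(g(\theta),x\,|\,k)=0$. In a log-linear code, the trace of $\mathbb E\,\mathrm{Cov}(\beta(\theta),x\,|\,k)$ is $I(\theta;x|k)$ plus a nonnegative reverse divergence, whatever $h$ may be. If $\beta$ is affine in $g$, removing a linear correlation therefore removes all remaining dependence. The proof shows that learning also approaches this condition, up to an error set by the resolution of the WTA circuit.

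**2.4 Near-Optimal Decoding under Arbitrary Correlations.** We first consider finitely many stimuli.

**Corollary 1.** *Consider the hidden Markov case with bounded responses, $K\ge2$ stimuli, an invertible transition matrix, and affinely independent mean responses $\mathbb E[x|\theta]$. Let $R=K-1$, and let $y$ be proportional to $Bx$. For almost every matrix $B$, every multinomial logistic decoder is a benchmark.*

*In particular, if the code has the form 1.1, then for $\rho=1/2$, with $\eta$ and $T$ as in Theorem 1,*

$$\bar L_T\le2\varepsilon\big(2+\Lambda|W^*|^2\big),\qquad N\le(50/\varepsilon)^{(K-1)/2}\log_2(4V),$$

*where $W^*$ represents the Bayes decoder.*

For other codes, taking $\rho$ and $\varepsilon$ small brings the time-averaged entropy of $\theta$ given the spike below the cross-entropy of any given logistic decoder plus any positive tolerance. In this sense, the circuit matches logistic regression without seeing a label.

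Next, let $\theta_t$ be a stationary random walk on the circle with gaussian steps of variance $\sigma^2>0$. Suppose that

$$\beta(\theta)=\Omega^{\mathsf T}\phi(\theta),\qquad\phi(\theta)=(\cos m\theta,\ \sin m\theta)_{m=1}^H .\tag{2.10}$$

The case $H=1$ gives von Mises likelihoods. It contains the stimulus process and the standard tuning functions of Habenschuss et al. (2013), with spike counts truncated. Here $\Omega$ and $h$ are arbitrary, so the tuning functions may be heterogeneous and contain all harmonics.

**Corollary 2.** *Consider the hidden Markov case with this stimulus and a bounded code satisfying equations 1.1 and 2.10. Let $R=2H$, and let $y$ be proportional to $Bx$. Suppose that $G=2\,\mathbb E[Bx\,\phi(\theta)^{\mathsf T}]$ is invertible, with condition number $\chi$. For each $\varepsilon_0\in(0,1]$, the delay, gain, and circuit parameters can be chosen so that*

$$\bar L_T\le\varepsilon_0\big(4+216\,H\chi^2\Lambda|\Omega|^2\big).$$

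*For a fixed code, matrix $B$, and bound on the initial weights, $N$ and the required time $T$ are polynomial in $1/\varepsilon_0$. For $H=1$, we have $N=O(\varepsilon_0^{-1}\log(2/\varepsilon_0))$, and $G$ is invertible for almost every $B$ unless $\Omega x$ is confined to a line.*

The motion of the stimulus helps here. During the delay, diffusion damps the higher harmonics of the reference signal, and what remains spans the optimal weights.

For continuous-valued responses, a small loss also forces the weights toward the optimal ones.

**Proposition 1.** *Consider a bounded code of the form 1.1 with $\beta=\Omega^{\mathsf T}\phi$, where $\phi(\theta)$ is bounded and not confined to an affine hyperplane. Suppose that the law of $x$ dominates a positive multiple of Lebesgue measure on some ball. Then there is a constant $C'$, depending only on the code, such that for all weights $w$,*

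$$\sup_\theta\ \mathrm{dist}\big(\beta(\theta),\ \mathrm{span}\{w_1,\dots,w_N\}\big)^2\le C'L(w).$$

If learning starts from zero weights, this span has dimension at most $R$ at all times (section A.1). When $\Omega$ has rank $R$, a small loss thus means that the circuit has found the $R$-dimensional subspace of $\mathbb R^M$ that contains the optimal weights.

**2.5 Limits of Simpler and Smaller Circuits.** The averaged STDP rule of Habenschuss et al. (2013) depends on the input only through the distribution $p(x)$ of a single response. No rule with this property can handle general correlations with a circuit of reasonable size.

For $a>0$ and $s\in\{\pm1\}^M$, consider the code with uniform $\theta\in\{\pm1\}$, responses $x\in\{\pm1\}^M$, and

$$p_s(x|\theta)=2^{-M}\,\frac{\exp(a\theta\,s\cdot x/\sqrt M)}{\cosh(a\,s\cdot x/\sqrt M)}.\tag{2.11}$$

These codes are log-linear. Their noise correlations exactly cancel their signal correlations, so $p(x)$ is uniform for every $s$. For large $a$ and $M$, the information $I(\theta;x)$ is close to $\log2$.

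**Theorem 2.** *(a) Every readout with $N$ outputs that is chosen independently of $s$, and hence every readout learned from $p(x)$ alone, satisfies*

$$2^{-M}\sum_sI_s(\theta;k)\le2a^2\sqrt{\frac{2\log(2N)}{M}}.$$

*(b) In the hidden Markov case, suppose that the stimulus is kept with probability $1/2$ in each window and redrawn otherwise. For fixed $a$, one circuit of section 2.2, with $N=O(\varepsilon^{-1/2}\log(2M/\varepsilon))$ and zero initial weights, achieves $\bar L_T\le4\varepsilon(1+2a^2)$ for every $s$, in time polynomial in $M$ and $1/\varepsilon$.*

At fixed accuracy, access to temporal order thus reduces the number of readout neurons from exponential to logarithmic in $M$.

A linear use of temporal order does not suffice. In the hidden Markov case with a positively autocorrelated binary stimulus, the slowest linear feature is Fisher's discriminant $\mathrm{Cov}(x)^{-1}\mathrm{Cov}(x,\theta)$ (see Klampfl & Maass, 2010).

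**Proposition 2.** *For every $\varepsilon>0$, there is a bounded log-linear code with two stimuli and two neurons for which $I(\theta;x)\ge\log2-\varepsilon$, while the projection on Fisher's discriminant carries information at most $\varepsilon$.*

Finally, the circuit size in equation 2.8 has the right order.

**Proposition 3.** *Let $\phi(\theta)\in\mathbb R^R$ have a range of diameter at most 1, and suppose that $\mathbb E[\phi(\theta)|x]$ has a density bounded by $D_0$. Every readout with $N$ outputs has $L\ge\frac14(2D_0N)^{-2/R}$.*

The hypothesis holds in the log-linear case of Corollary 1 if $W^*x$ has a bounded density, and in Corollary 2 with $H=1$ if $\Omega x$ has one. For such codes, the circuit uses the smallest possible number of neurons, up to a constant and a logarithmic factor.

## 3 Discussion

The question of Habenschuss et al. (2013) has a two-part answer. In general, correlations cannot be exploited by a small circuit that learns from single responses. They can be exploited, in the settings of section 2.4, by a circuit that relates each response to one later signal. That circuit never learns a model of the correlations. It learns only the directions in input space that remain informative in their presence.

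The result has limitations. The rule is gated by a dendritic potential and differs from pair-based STDP. The circuit needs a reference pathway and fixed weights satisfying equation 2.7. Its size is exponential in $R$, which Proposition 3 shows to be unavoidable if one spike must carry nearly all the information. Whether a polynomial number of neurons suffices when several spikes are allowed is not settled here. Our polynomial time bound has large exponents and is not an estimate of biological learning times.

Noise that outlasts the delay violates C2. It can be included in $\theta$, at the price of a larger $R$. The loss for the original stimulus is then at most the loss for the enlarged one.

**3.1 Related Work.** The analysis of WTA circuits as expectation-maximization (Habenschuss et al., 2013; Nessler, Pfeiffer, Buesing, & Maass, 2013) uses models with conditionally independent inputs and gives local guarantees. Learning from persistence goes back to Földiák (1991) and Wiskott and Sejnowski (2002). Klampfl and Maass (2010) related it to Fisher's discriminant, whose limitation is shown in Proposition 2.

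Lawlor and Zucker (2014) proved that a triplet rule learns selectivity to linearly independent mixture means under very general noise. Its fixed points do not depend on the noise distribution, so they do not adapt to correlations. Brito and Gerstner (2021) derived a rule that is invariant to second-order correlations and obtained near-optimal linear decoders in simulations, assuming that the signal is the sparse component of the input. Andrews (2026) identifies a local timing rule with the gradient of a predictive objective, and Mikulasch and Zenke (2026) prove identifiability results for predictive self-supervised learning. Theorem 1 concerns the complementary question of whether a given local process reaches a near-optimal state.

Several of our ideas come from learning theory. A conditionally independent second view is known to be able to replace a label (Lee, Lei, Saunshi, & Zhuo, 2021; Tosh, Krishnamurthy, & Hsu, 2021). With three views and finitely many classes, Steinhardt and Liang (2016) estimate supervised risks and their gradients by a batch moment method. Alternating a calibrated link with an error-driven weight update is the principle of the Isotron (Kalai & Sastry, 2009). Gopalan, Hu, Kim, Reingold, and Wieder (2023) showed that calibrated predictors with uncorrelated residuals compete with generalized linear models. Hu, Tian, and Yang (2024) obtained such guarantees for the supervised scalar Isotron, and theirs is the closest precedent for our proof.

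What we add is a circuit in which WTA competition and lateral plasticity perform the calibration without labels, and one Lyapunov function for both kinds of synapses. We also obtain an information bound that is quadratic in the resolution $\delta$, which gives the optimal circuit size, and an extension to a continuous stimulus through its diffusion. The components of the circuit have precedents in dendritic prediction errors (Urbanczik & Senn, 2014; Sacramento, Costa, Bengio, & Senn, 2018) and balancing inhibitory plasticity (Vogels, Sprekeler, Zenke, Clopath, & Gerstner, 2011).

**3.2 Experimentally Testable Predictions.** Suppose that stimuli are presented so quickly that responses a delay apart become independent, while $p(x)$ is preserved. The only equilibrium of equation 2.6 then has $w=0$, so learned selectivity should fade. A rule driven by $p(x)$ would be unaffected. The model also predicts that, after learning, the delayed lateral input evoked by a neuron matches the mean reference input that follows its spikes.

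## 4 Conclusion

For the discrete and circular log-linear codes studied here, stimulus persistence lets a WTA circuit with local plasticity preserve nearly all stimulus information, on average over time. This holds for any correlation structure within a response and from any initial weights. Without temporal information, the same task can require exponentially many neurons.

## Appendix: Methods

**A.1 Fixed Weights and Reduced States.** For $i=0,\dots,\lceil\log_2V\rceil$, take a maximal $\delta2^{i-1}$-separated subset of the ball of radius $2^i$ in $\mathbb R^R$. By comparison of volumes, it has at most $(1+4/\delta)^R\le(5/\delta)^R$ points. Let the $c_k$ be the union of these sets. If $i\ge0$ is minimal with $|v|\le2^i$, then $2^{i-1}\le\max(1,|v|)$. This proves equations 2.7 and 2.8.

A *reduced state* is a tuple $S=(W,d_1,\dots,d_N)$ with

$$W\in\mathbb R^{R\times M},\quad|W|\le2XY/\gamma,\qquad d_l\in\mathbb R^R,\quad|d_l|\le Y.$$

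It represents the weights $w_k=\kappa W^{\mathsf T}c_k$ and $J_{kl}=c_k\cdot d_l$. For such weights, the update 2.6 with data $\xi=(x,k,y)=(x_{t-\tau},k_{t-\tau},y_t)$ is

$$e=y-d_k,\qquad W^+=W+\eta(ex^{\mathsf T}-\gamma W),\qquad d_k^+=d_k+\eta e,\tag{A.1}$$

with the other $d_l$ unchanged. We have $|e|\le2Y$ and $|ex^{\mathsf T}-\gamma W|\le4XY$. If $\eta\le1$ and $\eta\gamma\le1$, then $S^+$ is again a reduced state. In particular, weights that start at zero always span at most $R$ dimensions.

In a reduced state, $v=Wx$ satisfies $|v|\le V$, and neuron $k$ fires with probability proportional to $e^{-E_k}$, where $E_k=\kappa|v-c_k|^2/2$. The mean of $E_k$ under this distribution is its entropy minus $\log\sum_le^{-E_l}$, and so is at most $\log N+\min_lE_l$. By equation 2.7 and the choice of $\kappa$, the conditional mean of $|v-c_k|^2$ is at most $\delta^2(2+|v|^2)$. Averaging over $x$ gives

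$$\mathbb E|Wx-c_k|^2\le\delta^2\big(2+\Lambda|W|^2\big).\tag{A.2}$$

**A.2 The Lyapunov Function.** Fix a benchmark with $\Delta<\infty$, since otherwise there is nothing to prove. The function $\Phi$ is smooth and convex, $\Phi(0)=0$, and $\nabla\Phi(v)$ is the mean of $g$ under $q_v$. Hence $|\nabla\Phi|\le Y$. Define

$$\Psi(d)=\max_v\Big\{d\cdot v-\Phi(v)-\frac\varepsilon2|v|^2\Big\},\qquad\psi=\nabla\Psi.$$

As the conjugate of an $\varepsilon$-strongly convex function, $\Psi$ has a $(1/\varepsilon)$-Lipschitz gradient. The maximum is attained at $\psi(d)$, so

$$d=\nabla\Phi(\psi(d))+\varepsilon\psi(d).\tag{A.3}$$

For $|d|\le Y$, it follows that $|\psi(d)|\le2Y/\varepsilon$ and $0\le\Psi(d)\le4Y^2/\varepsilon$.

The Lyapunov function is

$$U(S)=\frac12|W-W^*|^2+\sum_{l=1}^N\big(\Psi(d_l)-c_l\cdot d_l\big).$$

Expanding the square and using the Lipschitz bound on $\psi$, we find that every update A.1 satisfies

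$$U(S^+)-U(S)\le\eta F(S,\xi)+\eta^2\big(8X^2Y^2+2Y^2/\varepsilon\big),\tag{A.4}$$

where

$$F(S,\xi)=\langle W-W^*,\ ex^{\mathsf T}-\gamma W\rangle+e\cdot\big(\psi(d_k)-c_k\big).\tag{A.5}$$

**A.3 The Mean Drift Controls the Information Loss.** Assign to neuron $k$ the distribution $q_{\psi(d_k)}$, and set

$$D(S,x,k)=\mathrm{KL}\big(p(\theta|x)\,\|\,q_{\psi(d_k)}\big).$$

Let $\bar D(S)$ and $\bar F(S)$ be the means of $D$ and $F$ when $(x,y)$ has the law of $(x_0,y_\tau)$ and $k$ is drawn from the readout with $S$ frozen. Among all assignments of distributions to neurons, $p(\theta|k)$ minimizes the mean divergence. The loss of the state $S$ is therefore at most $\bar D(S)$.

**Lemma.** *Every reduced state satisfies*

$$\bar F(S)\le-(1-\rho)\bar D(S)+\Delta+\varepsilon\big(1+\Lambda|W^*|^2\big).\tag{A.6}$$

*Proof.* Fix $x$ and $k$, and write

$$u=Wx-c_k,\quad v^*=W^*x,\quad\hat v=\psi(d_k),\quad\bar g=\mathbb E[g(\theta)|x],\quad\hat g=\nabla\Phi(\hat v).$$

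Then $F=e\cdot(u-v^*+\hat v)-\gamma\langle W-W^*,W\rangle$. By C2 and equation A.3,

$$\mathbb E[e|x,k]=\bar g-d_k=\bar g-\hat g-\varepsilon\hat v.$$

Hence

$$\mathbb E[F|x,k]=-(\bar g-\hat g)\cdot(v^*-\hat v)+(\bar g-\hat g)\cdot u+\varepsilon\,\hat v\cdot(v^*-u-\hat v)-\gamma\langle W-W^*,W\rangle.$$

We bound the four terms in turn. Let $\Delta_x=\mathrm{KL}(p(\theta|x)\|q_{v^*})$. By equation 2.2 and the convexity of $\Phi$,

$$D-\Delta_x=\bar g\cdot(v^*-\hat v)-\Phi(v^*)+\Phi(\hat v)\le(\bar g-\hat g)\cdot(v^*-\hat v).\tag{A.7}$$

So the first term is at most $\Delta_x-D$.

The range of $g$ has diameter at most 1, so Pinsker's inequality gives $|\bar g-\hat g|\le\sqrt{D/2}$. The second term is thus at most $\rho D+|u|^2/(8\rho)$.

Maximizing over $\hat v$ bounds the third term by $\varepsilon|v^*-u|^2/4\le\varepsilon(|v^*|^2+|u|^2)/2$. The fourth term is at most $\gamma(|W^*|^2-|W|^2)/2$.

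Now average over $x$ and $k$. We have $\varepsilon\,\mathbb E|v^*|^2\le\gamma|W^*|^2$, and equation A.2 gives

$$\Big(\frac1{8\rho}+\frac\varepsilon2\Big)\mathbb E|u|^2\le\frac{3\varepsilon}8\big(2+\Lambda|W|^2\big)\le\varepsilon+\frac\gamma2|W|^2.$$

The terms in $|W|^2$ cancel, and equation A.6 follows. ∎

**A.4 Proof of Theorem 1.** *Part (a).* Every neuron fires with positive probability. At an equilibrium, the second rule in equation 2.6 gives $J_{kl}=c_k\cdot d_l$ with $d_l=\mathbb E[y_\tau|k_0=l]$. The first rule then gives $w_k=\kappa W^{\mathsf T}c_k$ with $W=\gamma^{-1}\mathbb E[ex^{\mathsf T}]$. This is a reduced state with $\bar F(S)=0$, and the lemma applies.

*Part (b).* We first remove the effect of the initial weights. We then handle the dependence between windows by comparison with an earlier state, a standard device (see Duchi, Agarwal, Johansson, & Jordan, 2012).

All constants in $O(\cdot)$ below are absolute. Taking $C\ge2$ ensures $\eta\le1$ and $\eta\gamma\le1$. On reduced states, the definitions give

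$$|W|,\ \kappa=O(P^3),\quad|c_k|=O(P^4),\quad|\psi(d_k)|=O(P^2),\quad|F|=O(P^5),\quad|U|=O(P^6).$$

Moreover, $F$ is $O(P^4)$-Lipschitz in $S$, and one update moves $S$ by $O(\eta P^2)$.

*Initial weights.* Define reduced states $S_t$ by starting at $S_0=0$ and applying equation A.1 with the spikes that the circuit actually emits. Write the actual weights as

$$w_k(t)=\kappa W_t^{\mathsf T}c_k+\tilde w_k(t),\qquad J_{kl}(t)=c_k\cdot d_l(t)+\tilde J_{kl}(t).$$

In an update with earlier spike $l$ and earlier response $x$, the remainders obey

$$\tilde J_{kl}^+=(1-\eta)\tilde J_{kl},\qquad\tilde w_k^+=(1-\eta\gamma)\tilde w_k-\eta\kappa\tilde J_{kl}\,x.$$

For each $k$, the quantities $\eta|\tilde J_{kl}|$ occurring in all updates sum to at most $\sum_l|J_{kl}(0)|$. With $\omega_t=\max_k|\tilde w_k(t)|$, we obtain on every sample path

$$\sum_{t\ge0}\omega_t\le\frac1{\eta\gamma}\sum_k\Big(|w_k(0)|+\kappa X\sum_l|J_{kl}(0)|\Big)=O(P^8/\eta).\tag{A.8}$$

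If all exponents in equation 2.4 change by at most $b$, the firing distribution changes by at most $b$ in total variation. This follows by differentiating along the line between the two sets of exponents. The equality in A.7 gives $|D-\Delta_x|\le2Y|v^*-\hat v|=O(P^3)$, and $\Delta_x$ does not depend on $k$. Assigning $q_{\psi(d_k(t))}$ to neuron $k$ of the actual circuit therefore gives

$$L(w(t))\le\bar D(S_t)+O(P^4\omega_t).\tag{A.9}$$

*Dependence between windows.* Let $n=\lceil\tau_{\rm mix}\log(2/\eta)\rceil$. The update at time $t+n+\tau$ uses $\xi_t=(x_{t+n},k_{t+n},y_{t+n+\tau})$. We make three replacements in $\mathbb E\,F(S_{t+n+\tau},\xi_t)$.

1. Replace $S_{t+n+\tau}$ by $S_t$. This costs $O(P^6\eta(n+\tau))$.

2. Replace $k_{t+n}$ by a spike drawn from the readout of $S_t$ in response to $x_{t+n}$. To bound the cost, condition on the whole input sequence and on all spikes before $t+n$. The two sets of exponents differ by at most
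$$X\big(\omega_{t+n}+\kappa\max_k|c_k|\,|W_{t+n}-W_t|\big)=O(P\omega_{t+n}+P^{10}\eta n).$$
The cost is thus $O(P^6\,\mathbb E\,\omega_{t+n}+P^{15}\eta n)$.

3. Replace $(x_{t+n},y_{t+n+\tau})$ by an independent copy. The state $S_t$ depends only on inputs before $t$ and on the independent random numbers used to draw spikes. By C3, the cost is $O(P^5\eta)$.

Together these give

$$\mathbb E\,F(S_{t+n+\tau},\xi_t)\le\mathbb E\,\bar F(S_t)+O\big(P^{16}\eta\log(2/\eta)+P^6\,\mathbb E\,\omega_{t+n}\big).$$

*Summation.* Sum equation A.4 over the updates at times $t+n+\tau$ for $0\le t<T$. The left side telescopes to a quantity of size $O(P^6)$. Take expectations, divide by $\eta T$, and apply the last display and equations A.6, A.8, and A.9. The result is

$$(1-\rho)\bar L_T\le\Delta+\varepsilon\big(1+\Lambda|W^*|^2\big)+O\Big(P^{16}\eta\log\frac2\eta+\frac{P^{14}}{\eta T}\Big).$$

For a sufficiently large absolute $C$, the last term is at most $1/P\le\varepsilon$. ∎

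**A.5 Discrete and Circular Stimuli.** *Proof of Corollary 1.* Consider the $K\times K$ matrix with rows $(1,B\,\mathbb E[x|\theta])$. By affine independence, its determinant is a nonzero polynomial in $B$, so it is invertible for almost every $B$. Multiplying on the left by the $\tau$th power of the transition matrix gives, up to the gain, the matrix with rows $(1,g(\theta))$. This matrix is then invertible too.

Every map $\theta\mapsto\beta(\theta)$ can therefore be written as $\beta_0+W^{*\mathsf T}g(\theta)$. In a logistic decoder, the term $\beta_0\cdot x$ cancels and the biases are absorbed into $\nu$. For a code of the form 1.1, the true posterior is such a decoder, so $\Delta=0$. ∎

*Proof of Corollary 2.* Over $n$ steps, the random walk multiplies the $m$th harmonic by $e^{-m^2\sigma^2n/2}$. Summing over $m$ gives C3 with $\tau_{\rm mix}=2/\sigma^2$.

Let $Y_0$ bound $|Bx|$, and put $\lambda=e^{-\sigma^2\tau/2}$. Choose the smallest $\tau\ge1$ for which

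$$\lambda\le\tfrac12\qquad\text{and}\qquad Y_0\|G^{-1}\|\lambda^{2H+1}\le\sqrt{\varepsilon_0}.$$

For a fixed code and matrix $B$, we have $\tau=O(\log(2/\varepsilon_0))$, and $1/\lambda$ is polynomial in $1/\varepsilon_0$.

Let $Q$ be the diagonal matrix with entry $\lambda^{m^2}$ on the two coordinates of harmonic $m$. Each complex Fourier coefficient of $\mathbb E[Bx|\theta]$ has norm at most $Y_0$. Therefore

$$\mathbb E[Bx_\tau|\theta_0=\theta]=\mathbb E[Bx]+GQ\phi(\theta)+\zeta(\theta),$$

where

$$|\zeta|\le4Y_0\lambda^{(H+1)^2}\le\frac{4\lambda^{H^2}\sqrt{\varepsilon_0}}{\|G^{-1}\|}\le4\lambda\|G\|.$$

The range of this conditional mean has diameter at most $b=(2\sqrt H+8)\lambda\|G\|$. Set $y=Bx/b$, and take the benchmark

$$W^*=b\,(GQ)^{-\mathsf T}\Omega,\qquad\nu(d\theta)\propto e^{-A(\theta)}d\theta.$$

Up to a term that does not depend on $\theta$,

$$g(\theta)\cdot W^*x=\beta(\theta)\cdot x+\zeta(\theta)\cdot(GQ)^{-\mathsf T}\Omega x.$$

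Since $\|(GQ)^{-1}\|\le\|G^{-1}\|\lambda^{-H^2}$, the last term has absolute value at most $4\sqrt{\varepsilon_0}\,|\Omega x|$. If $q\propto pe^f$ with $|f|\le f_0$, Hoeffding's lemma gives $\mathrm{KL}(p\|q)=\log\mathbb E_pe^f-\mathbb E_pf\le f_0^2/2$. Thus

$$\Delta\le8\varepsilon_0\Lambda|\Omega|^2,\qquad|W^*|^2\le100H\chi^2\lambda^{2-2H^2}|\Omega|^2.$$

Theorem 1 with $\rho=1/2$ and $\varepsilon=\varepsilon_0\lambda^{2H^2-2}$ gives the stated bound. All quantities that enter $P$ are polynomial in $1/\varepsilon_0$. For $H=1$, we have $\varepsilon=\varepsilon_0$, and equation 2.8 gives the stated $N$.

It remains to show that $G$ is generically invertible when $H=1$. Let $\mathcal A(u)=\log\int e^{u\cdot\Omega x}h(x)\,dx$, with a sum in place of the integral for discrete responses. Then $\mathbb E[\Omega x|\theta]=\nabla\mathcal A(\phi(\theta))$, and $\phi(\theta)$ is the outward normal of the unit disk. The divergence theorem gives

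$$\Omega\,\mathbb E[x\,\phi(\theta)^{\mathsf T}]=\frac1{2\pi}\int_{|u|\le1}\nabla^2\mathcal A(u)\,du.$$

This matrix is positive definite unless $\Omega x$ is confined to a line. Hence $\mathbb E[x\phi^{\mathsf T}]$ has rank 2, and $\det G$ is a nonzero polynomial in $B$. ∎

**A.6 Recovery of the Optimal Weights.** To prove Proposition 1, rescale $\phi$ to diameter at most 1. Let $\bar\phi(x)=\mathbb E[\phi|x]$ and $\bar\phi_k=\mathbb E[\phi|k]$. Pinsker's inequality gives

$$L\ge2\,\mathbb E|\bar\phi(x)-\bar\phi_k|^2.\tag{A.10}$$

As a function of $\Omega x$, the mean $\bar\phi$ is the gradient of a log-partition function. Its Hessian is the posterior covariance of $\phi$, which is continuous and positive definite. On a closed ball containing all values of $\Omega x$, the Hessian is therefore at least $\mu I$ for some $\mu>0$.

Suppose that the law of $x$ dominates $c$ times Lebesgue measure on a ball of radius $2b$. Let $\mathcal B$ be the concentric ball of radius $b$, and let $a$ be a unit vector orthogonal to all $w_k$. The responses $x$ and $x+ba$ produce the same firing probabilities. For $x\in\mathcal B$, it follows that

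$$\mu^2b^2|\Omega a|^2\le|\bar\phi(x+ba)-\bar\phi(x)|^2\le2\sum_{x'\in\{x,\,x+ba\}}\ \sum_kp(k|x')\,|\bar\phi(x')-\bar\phi_k|^2.$$

Integrating over $\mathcal B$ and using equation A.10 gives $c\,\mathrm{vol}(\mathcal B)\mu^2b^2|\Omega a|^2\le2L$. Since $|a\cdot\beta(\theta)|\le|\phi(\theta)|\,|\Omega a|$, the proposition follows. ∎

**A.7 Lower Bounds.** *Proof of Theorem 2.* (a) Put $f_s(x)=\mathbb E_s[\theta|x]=\tanh(a\,s\cdot x/\sqrt M)$. The joint law of $(x,k)$ does not depend on $s$. Let $x$ and $x'$ be independent draws from $p(x|k)$, given $k$. Bounding the KL divergence by the $\chi^2$ divergence gives

$$I_s(\theta;k)\le\mathbb E\big(\mathbb E_s[\theta|k]\big)^2=\mathbb E[f_s(x)f_s(x')].\tag{A.11}$$

For fixed $x$ and $x'$, we claim that

$$\Big|2^{-M}\sum_sf_s(x)f_s(x')\Big|\le\frac{2a^2|x\cdot x'|}{M}.\tag{A.12}$$

Since $f_s$ is odd, we may assume that $x\cdot x'\ge0$. Split the coordinates into three sets: those where $x$ and $x'$ differ, equally many where they agree, and the remaining $x\cdot x'$ where they agree. For uniform $s$, let $Z_1,Z_2,Z_3$ be the sums of $as_jx_j/\sqrt M$ over these sets. The average in equation A.12 is $\mathbb E\,r(Z_3)$, where

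$$r(u)=\mathbb E\big[\tanh(Z_2+Z_1+u)\tanh(Z_2-Z_1+u)\big].$$

Exchanging $Z_1$ and $Z_2$ shows that $r(0)=0$. Also, $|r''|\le4$ and $\mathbb EZ_3=0$. Taylor's theorem gives $|\mathbb E\,r(Z_3)|\le2\,\mathbb EZ_3^2$, which is equation A.12.

Next, $p(x|k)\le2^{-M}/p(k)$. For fixed $x'$ and any $u>0$, Jensen's inequality therefore gives

$$\exp\big(u\,\mathbb E\big[\,|x\cdot x'|\ \big|\ k\big]\big)\le\frac{2e^{u^2M/2}}{p(k)}.$$

Optimizing $u$ bounds this conditional mean by $\sqrt{2M\log(2/p(k))}$. By concavity, the average over $k$ is at most $\sqrt{2M\log(2N)}$. Together with equations A.11 and A.12, this proves part (a). For a randomly trained readout, condition on the outcome of training.

(b) Let $Z=s\cdot x/\sqrt M$. By symmetry among the coordinates,

$$\mathbb E[x_1|\theta]=\theta s_1b,\qquad b=M^{-1/2}\,\mathbb E[Z\tanh(aZ)],$$

where $x_1$ is the response of the first neuron. The last expectation does not depend on $s$. It is positive and, by the central limit theorem, bounded away from zero uniformly in $M$.

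Take $R=\tau=1$ and $y=x_1/b$. Then $g(\theta)=\theta s_1/2$, $X=\sqrt M$, $Y=O(\sqrt M)$, $\Lambda=1$, and $\tau_{\rm mix}=O(1)$. The benchmark with $W^*=2as_1s^{\mathsf T}/\sqrt M$ and uniform $\nu$ has $\Delta=0$ and $|W^*|^2=4a^2$. Apply Theorem 1 with $\rho=1/2$. ∎

*Proof of Proposition 2.* Let $0<p<1/2$ and $b\ge1$. Let $x$ equal $\pm(1,0)$, $\pm(1,1)$, or $\pm(b,2)$ with probabilities $1-2p$, $p$, and $p$, where the sign is uniform. Draw $\theta\in\{\pm1\}$ with probability proportional to $e^{a\theta x_1}$. This code has the form 1.1 with $h(x)=p(x)/\cosh(ax_1)$.

Put $t_1=\tanh a$ and $t_b=\tanh(ab)$, and assume $t_1>1/2$. Fisher's discriminant is the coefficient vector of the linear regression of $\theta$ on $x$. The vector $(0,\alpha)$ with $\alpha=(t_1+2t_b)/5$ solves the normal equations exactly when

$$(1-2p)t_1+p(t_1-\alpha)+pb\,\frac{t_b-2t_1}5=0.$$

The left side is positive at $b=1$ and tends to $-\infty$ as $b\to\infty$, so it has a root. For this $b$, the discriminant is proportional to $x_2$.

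With probability $1-2p$, we have $x_2=0$, and $\theta$ is then uniform. Hence $I(\theta;x_2)\le2p\log2$. On the other hand, $|x_1|\ge1$, so $I(\theta;x)\to\log2$ as $a\to\infty$, uniformly in $p$ and $b$. ∎

*Proof of Proposition 3.* We use the usual volume bound of quantization theory (Graf & Luschgy, 2000). Let $b=\frac12(2D_0N)^{-1/R}$. The probability that $\bar\phi(x)$ lies within distance $b$ of one of the $N$ points $\bar\phi_k$ is at most $ND_0(2b)^R=1/2$. Equation A.10 holds for every code and readout, and gives $L\ge b^2$. ∎

For the cases mentioned after Proposition 3, take $\phi=g$ or $\phi=\frac12(\cos\theta,\sin\theta)$, respectively. As in section A.6, $\bar\phi$ is an injective function of $W^*x$ or $\Omega x$ whose Jacobian determinant is bounded below. It therefore inherits a bounded density.

## References

Andrews, M. (2026). *From STDP to SIGReg: Backpropagation-free representation learning with local synaptic rules.* arXiv:2607.21622.

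Averbeck, B. B., Latham, P. E., & Pouget, A. (2006). Neural correlations, population coding and computation. *Nature Reviews Neuroscience, 7*, 358–366.

Brito, C. S., & Gerstner, W. (2021). *Correlation-invariant synaptic plasticity.* arXiv:2105.10109.

Duchi, J. C., Agarwal, A., Johansson, M., & Jordan, M. I. (2012). Ergodic mirror descent. *SIAM Journal on Optimization, 22*(4), 1549–1578.

Földiák, P. (1991). Learning invariance from transformation sequences. *Neural Computation, 3*(2), 194–200.

Gopalan, P., Hu, L., Kim, M. P., Reingold, O., & Wieder, U. (2023). Loss minimization through the lens of outcome indistinguishability. In *Innovations in Theoretical Computer Science.* arXiv:2210.08649.

Graf, A., Kohn, A., Jazayeri, M., & Movshon, J. (2011). Decoding the activity of neuronal populations in macaque primary visual cortex. *Nature Neuroscience, 14*(2), 239–245.

Graf, S., & Luschgy, H. (2000). *Foundations of quantization for probability distributions.* Berlin: Springer.

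Habenschuss, S., Puhr, H., & Maass, W. (2013). Emergence of optimal decoding of population codes through STDP. *Neural Computation, 25*(6), 1371–1407.

Hu, L., Tian, K., & Yang, C. (2024). *Omnipredicting single-index models with multi-index models.* arXiv:2411.13083.

Jazayeri, M., & Movshon, J. (2006). Optimal representation of sensory information by neural populations. *Nature Neuroscience, 9*(5), 690–696.

Kalai, A. T., & Sastry, R. (2009). The Isotron algorithm: High-dimensional isotonic regression. In *Proceedings of the 22nd Conference on Learning Theory.*

Klampfl, S., & Maass, W. (2010). A theoretical basis for emergent pattern discrimination in neural systems through slow feature extraction. *Neural Computation, 22*(12), 2979–3035.

Lawlor, M., & Zucker, S. (2014). *An online algorithm for learning selectivity to mixture means.* arXiv:1410.8580.

Lee, J. D., Lei, Q., Saunshi, N., & Zhuo, J. (2021). Predicting what you already know helps: Provable self-supervised learning. In *Advances in neural information processing systems, 34.*

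Ma, W. J., Beck, J. M., Latham, P. E., & Pouget, A. (2006). Bayesian inference with probabilistic population codes. *Nature Neuroscience, 9*(11), 1432–1438.

Mikulasch, F. A., & Zenke, F. (2026). *Predictive self-supervised learning provably identifies stochastic signals under nuisance.* arXiv:2609.37789.

Nessler, B., Pfeiffer, M., Buesing, L., & Maass, W. (2013). Bayesian computation emerges in generic cortical microcircuits through spike-timing-dependent plasticity. *PLoS Computational Biology, 9*(4), e1003037.

Sacramento, J., Costa, R. P., Bengio, Y., & Senn, W. (2018). Dendritic cortical microcircuits approximate the backpropagation algorithm. In *Advances in neural information processing systems, 31.*

Steinhardt, J., & Liang, P. (2016). Unsupervised risk estimation using only conditional independence structure. In *Advances in neural information processing systems, 29.*

Tosh, C., Krishnamurthy, A., & Hsu, D. (2021). Contrastive learning, multi-view redundancy, and linear models. In *Proceedings of the 32nd International Conference on Algorithmic Learning Theory.*

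Urbanczik, R., & Senn, W. (2014). Learning by the dendritic prediction of somatic spiking. *Neuron, 81*(3), 521–528.

Vogels, T. P., Sprekeler, H., Zenke, F., Clopath, C., & Gerstner, W. (2011). Inhibitory plasticity balances excitation and inhibition in sensory pathways and memory networks. *Science, 334*, 1569–1573.

Wiskott, L., & Sejnowski, T. J. (2002). Slow feature analysis: Unsupervised learning of invariances. *Neural Computation, 14*(4), 715–770.
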